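\documentclass[draftcls,11pt,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\vek}[1]{\mathbf{#1}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\pagestyle{plain}

\title{\Large\textbf{The Asymptotic Number of Servers that Binary Linear Codes Need for\\[-0.5ex] Heavy Skewed Symmetric Demands, and a Service Rate Threshold at One Third}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}

\begin{abstract}
The service rate region of a coded storage system consists of the request rates that its unit-capacity servers can sustain. The basic design problem is to find the least number of servers whose region contains a given set of demands. We solve this problem for binary linear codes, up to a factor $1+o(1)$, under three assumptions: the set is invariant under permutations of the files, each demand is concentrated on a vanishing fraction of the files, and the peak-to-average ratio is at most polylogarithmic in the peak rate. When any $t$ of $k$ files may each be requested at rate $s$, where $k,s\to\infty$ and $k/t\le(\log s)^{O(1)}$, the least number of servers is
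\[
(1+o(1))\,s\cdot\min\Big\{k,\ \frac{6t}{3-(1-\frac1k\log_2 s)_+^{\,t}}\Big\}.
\]
The converse applies the hyperplane argument of Kazemi, Kurz and Soljanin separately to many small pieces of the code. The matching codes combine first order Reed-Muller codes with Efremenko's locally decodable codes. We also show that the shortest binary linear code in which every file can be served at a fixed fraction $\sigma\le 1/2$ of the length has length $2^{(6\sigma-2)_+k+o(k)}$.
\end{abstract}

\section{Introduction}

A storage system is usually built before anyone knows which of its files will be popular. Coding helps because a server that holds a combination of files can work for whichever of them is in demand. The service rate region measures this flexibility~\cite{aktas2017,aktas2021}. There are $k$ files, encoded linearly on $n$ servers of capacity one. A request for a file occupies every server in one of the recovery sets of that file. The region is the set of vectors of request rates that can be served without overloading a server.

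Kazemi, Kurz and Soljanin~\cite{kks} studied this region through finite geometry and applied their method to two families. A binary simplex code serves any demand whose total is at most about $n/2$. A first order Reed-Muller code serves a single file at rate about $n/2$ or about $n/3$, depending on the generator matrix and the file. Thus two or three servers per unit of demand suffice, however skewed the demand is. Both families, however, have length exponential in $k$.

This leaves open what the best code is when fewer than $2^k$ servers are available. In the equivalent form posed in~\cite{kkss,aktas2021}, one is given a set of demands and asks for the least number of servers that can serve each of them. We determine this number, including its leading constant, for binary linear codes and for demand sets that are symmetric, skewed and heavy (Definition~\ref{def:demand}). The cost of a unit of demand falls from three servers to two as the peak rate grows, according to an explicit formula.

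\subsection{Previous and Related Work}

Much of the literature starts from a code and describes its region. The tools include fractional matchings~\cite{kkss-comb}, hyperplanes~\cite{kks}, the total capacity of the servers and the dual distance~\cite{ars,akrs}, and combinatorial designs~\cite{ly,yadav}. Recent work treats Reed-Muller codes of higher order~\cite{yu} and codes from ovals~\cite{oval}.

The closest work on the design problem is that of Kazemi, Kurz, Soljanin and Sprintson~\cite{kkss}, who also consider binary codes. They derive lower bounds from the hyperplane inequalities of~\cite{kks}. They show that these bounds are tight for two files, and for the region $\sum_i\lambda_i\le s$ when $s$ is a multiple of $2^{k-1}$. K{\i}l{\i}\c{c}, Ravagnani and Soljanin~\cite{krs} study the least number of servers together with the least field size. In the range considered here, hyperplane inequalities alone cannot certify asymptotically more than two servers per unit of demand (Section~\ref{sec:geom}), whereas the true cost can be as large as three.

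We also draw on locally decodable codes, in the smooth form introduced by Katz and Trevisan~\cite{kt}. Linear codes with two queries have exponential length. The entropy proof of this fact appears in~\cite{gkst}, and the passage to arbitrary fields by normalizing columns is due to Dvir and Shpilka~\cite{ds}. We use both ideas. With three queries, subexponential length is possible, as Efremenko~\cite{efr} showed following Yekhanin~\cite{yek}. The use of smooth codes for load balancing, and of expanders together with Hall's theorem, goes back to the work of Ishai, Kushilevitz, Ostrovsky and Sahai on batch codes~\cite{ikos}. Finding the leading constant requires versions of these tools that lose no constant factor, and a converse that handles many simultaneously requested files.

\subsection{Main Contributions}

For a demand vector $\lam\in[0,s]^k$, let
\begin{equation}\label{eq:Phi}
\Phi_s(\lam)=\max_{J\subseteq\{1,\dots,k\}}\ \frac{6\sum_{i\in J}\lambda_i+4\sum_{i\notin J}\lambda_i}{3-\big(1-\frac1k\log_2 s\big)_+^{\#J}}.
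\end{equation}
We prove that a binary linear code serving all permutations of a vector $\lam$ with $o(k)$ non-zero entries has at least $(1-o(1))\Phi_s(\lam)$ servers. Conversely, suppose that $s\to\infty$, $\bar n\ge s$ and $ks/\bar n\le(\log s)^{O(1)}$. Then a single binary code with $(1+o(1))\bar n$ servers serves every $\lam\in[0,s]^k$ with $\Phi_s(\lam)\le\bar n$ (Theorem~\ref{thm:region}). Hence the least number of servers for a symmetric, skewed and heavy demand set is asymptotically the maximum of $\Phi_s$ over the set (Theorem~\ref{thm:main}). Corollary~\ref{cor:hot} gives the formula stated in the abstract, and does not need $t=o(k)$.

For one requested file, we find a threshold at one third. A service rate of $\sigma n$ for every file requires $n\ge 2^{(6\sigma-2)k-4}$ over every field. In characteristic two and for fixed $\sigma\le1/2$, length $2^{(6\sigma-2)_+k+o(k)}$ suffices (Theorem~\ref{thm:third}). So the length of the simplex code has the best possible exponent, while the ratio $1/3$ of the systematic Reed-Muller code is reached at subexponential length. For fixed $\sigma\in(\frac1{r+1},\frac1r)$ with $r\ge2$, the least binary length is polynomially related to that of linear smooth codes with $r$ queries (Theorem~\ref{thm:ldc}).

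The codes are obtained by random choices, and the constants in their analysis are large. We do not determine the optimum for lighter or non-symmetric demands, or for several requested files over larger fields. \textit{Lemmas and corollaries are proved in the Appendix.}

\section{Problem Statement}

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$, and $\#A$ for the size of a set $A$. The unit vectors are $\vek e_1,\dots,\vek e_k$. For $\lam\in\R^k_{\ge0}$ we put $\lam(J)=\sum_{i\in J}\lambda_i$ and $|\lam|=\lam([k])$. The logarithm $\log$ and the entropy $H$ are to base two, $\ln$ is the natural logarithm, and $0^0=1$. For a random vector $X$, we write $X_{-i}$ for $X$ without its $i$th coordinate. The chain rule gives
\begin{equation}\label{eq:han}
\sum_i H(X_i\mid X_{-i})\le H(X).
\end{equation}

For given $k$ and $s\ge1$, let $\pi(j)=(1-\frac1k\log s)_+^{\,j}$. In this notation, $\Phi_s(\lam)\le\bar n$ means that
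\begin{equation}\label{eq:facets}
2|\lam|+\lam(J)\le\frac{3-\pi(\#J)}{2}\,\bar n\qquad\text{for all }J\subseteq[k].
\end{equation}
Note that $2|\lam|\le\Phi_s(\lam)\le3|\lam|$. We will use the inequality
\begin{equation}\label{eq:lip}
\big(1-(1-\eta)x\big)_+^{\,j}\le(1-x)_+^{\,j}+2\eta\qquad(x\ge0,\ \ 0\le\eta\le\tfrac12,\ \ j=0,1,2,\dots).
\end{equation}
It holds because $jy(1-y)^{j-1}\le1$ on $[0,1]$, so that $(1-y)_+^{\,j}$ is a $1$-Lipschitz function of $\ln y$, and because $-\ln(1-\eta)\le2\eta$.

\subsection{Service Rate of Codes and the Design Problem}

A code of length $n$ for $k$ files is a $k\times n$ matrix $\G$ with columns $\vek g_1,\dots,\vek g_n$, one for each server. Codes are binary unless another field is named. For convenience, we allow zero columns and rank less than $k$.

A \emph{recovery set} for file $i$ is a minimal set of servers whose columns span $\vek e_i$. Over $\F_2$, its columns sum to $\vek e_i$. A recovery set of size two is a \emph{recovery pair}. An \emph{allocation} gives each recovery set of each file a non-negative rate, so that the sets containing any one server have total rate at most one. It serves $\lam$ if the sets of file $i$ have total rate $\lambda_i$ for every $i$. The \emph{service rate region} $\cS(\G)$ is the set of all vectors served by some allocation.

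The region is convex and is closed under decreasing coordinates. If two codes are placed side by side, the new region contains the sum of their regions. Deleting the row of one file does not reduce the service available to the other files.

\begin{definition}\label{def:demand}
A \emph{demand set} is a non-empty compact set $\cD\subseteq\R^k_{\ge0}$. Its \emph{peak} is $s=\max_{\lam\in\cD}\max_i\lambda_i$ and its \emph{total} is $T=\max_{\lam\in\cD}|\lam|$. It is
\begin{itemize}
\item \emph{symmetric} if it is invariant under permutations of the coordinates;
\item \emph{$\varepsilon$-skewed} if for each $\lam\in\cD$ there is a set $S$ with $\#S\le\varepsilon k$ and $\lam([k]\setminus S)\le\varepsilon T$;
\item \emph{$C$-heavy} if $s\ge2$ and the peak-to-average ratio $ks/T$ is at most $(\log s)^C$.
\end{itemize}
We denote by $n(\cD)$ the least length of a binary code with $\cD\subseteq\cS(\G)$.
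\end{definition}

Symmetry says that the designer does not know which files will be popular. The basic example is
\[
\cD(k,t,s)=\{\lam\in[0,s]^k:\ |\lam|\le ts\},\qquad t\in[k].
\]
Its vertices are the demands in which at most $t$ files are requested, each at rate $s$.

\subsection{Hyperplanes and First Order Reed-Muller Codes}\label{sec:geom}

For $A\subseteq[k]$, let $\mathcal V_A$ be the span of $\{\vek e_i:i\in A\}$ and let $\mathcal H_A=\{\vek x\in\F_2^k:\sum_{i\in A}x_i=0\}$. Every recovery set of a file in $A$ has a column outside $\mathcal H_A$. This gives the following bound.

\begin{proposition}[{\cite[Corollary~3]{kks}}]\label{prop:hyper}
If $\lam\in\cS(\G)$, then at least $\lam(A)$ columns of $\G$ lie outside $\mathcal H_A$.
\end{proposition}

A code of minimum distance at least $T$ satisfies all these inequalities whenever $|\lam|\le T$. If $k=o(T)$, the Gilbert-Varshamov bound provides such a code of length $(2+o(1))T$. Proposition~\ref{prop:hyper} alone therefore cannot prove a larger lower bound on the length.

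\begin{example}\label{ex:rm}
The non-systematic first order Reed-Muller code of~\cite{kks} has column set $\vek e_k+\mathcal V_{[k-1]}$. For each $i<k$, its columns split into pairs $\{\vek x,\vek x+\vek e_i\}$, so file $i$ is served at half the length. The same holds for any translate of $\mathcal V_F$ and any $i\in F$. Thus a group of $s$ servers can serve any one of about $\log s$ chosen files by pairs alone. The number $\pi(j)$ is approximately the probability that none of $j$ random files is among those chosen.
\end{example}

\subsection{Smooth Codes}

\begin{definition}
A code of length $L$ is \emph{$(r,K)$-smooth} if for every file $i$ there is a random tuple $(X_1,\dots,X_r)\in[L]^r$ such that $\vek g_{X_1}+\dots+\vek g_{X_r}=\vek e_i$ always, and $\Pr[X_a=l]\le K/L$ for all $a\in[r]$ and $l\in[L]$.
\end{definition}

Necessarily $K\ge1$. The servers in such a tuple contain a recovery set, and a given server occurs with probability at most $rK/L$. Hence an $(r,K)$-smooth code serves any one file at rate $L/(rK)$. We use the following form of Efremenko's theorem.

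\begin{proposition}[\cite{efr}]\label{prop:efr}
There is a constant $c$ such that, for every $k\ge3$, there is a $k\times L$ matrix over $\F_{512}$ with
$L\le\exp\exp\big(c\sqrt{\ln k\,\ln\ln k}\,\big)$
and the following property. For each $i\in[k]$ there is a random triple of columns whose span always contains $\vek e_i$, and each of whose three members is uniformly distributed over the $L$ columns.
\end{proposition}

\section{Geometric View on Recovery Pairs}

A request costs at least three units of capacity unless it is served by a single server or a pair. The main task of the converse is therefore to bound the rate carried by pairs. We first show that, for demands with peak $s$, any code behaves almost like a union of codes with at most $s$ distinct columns each. This is what makes the final formula depend on $\log s$ rather than $\log n$.

\begin{lemma}\label{lem:cells}
Let $\G$ be a binary code of length $n$ and let $s\ge1$. There are a partition of the servers into cells, each with at most $s$ distinct columns, and numbers $c_1,\dots,c_k\ge0$ with $\sum_ic_i\le2n$, with the following property. In every allocation that serves a vector in $[0,s]^k$, the recovery pairs of file $i$ that meet two cells have total rate at most $c_i$.
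\end{lemma}

Inside a cell, we apply the hyperplane argument to each coset of $\mathcal V_A$ separately. A recovery pair of a file in $A$ lies in one coset, and has one point in $\mathcal H_A$ and one outside. So the pairs in a coset are limited by its smaller side. The next lemma follows by showing that, for a random $A$, the two sides are often unbalanced.

\begin{lemma}\label{lem:pairs}
Let $\G$ be a binary code of length $n$ with at most $s$ distinct columns. For $A\subseteq[k]$, let $\beta(A)$ be the largest total rate that an allocation can give to recovery pairs of files in $A$. If $A$ is a uniformly random subset of size $j\le k/2$, then
\[
\E\,\beta(A)\le\frac n2\Big(1-\pi(j)+\frac{2j}k\Big).
\]
\end{lemma}

\section{Service Rate of Smooth Codes}

An $(r,K)$-smooth code with large $K$ may leave most of its capacity idle. This loss can be removed at the price of a polynomial increase in length.

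\begin{lemma}\label{lem:smooth}
Let $r\ge2$ and $0<\delta<1$. If there is an $(r,K)$-smooth binary code of length $L$ for $k$ files, then there is an $(r,\frac1{1-\delta})$-smooth binary code of length $(2L)^m$ for $k$ files, where $m=\lceil2K\ln(1/\delta)\rceil$.
\end{lemma}

\begin{corollary}\label{cor:triple}
For fixed $0<\delta<1$ and $k\to\infty$, there are $(3,\frac1{1-\delta})$-smooth binary codes for $k$ files whose length $L$ satisfies $\log L\le k^{o(1)}$.
\end{corollary}

Replacing each column of such a code by a translate of $\mathcal V_{[d]}$, as in Example~\ref{ex:rm}, produces servers that can work either in pairs or in triples.

\begin{lemma}\label{lem:block}
Let $d,g\in[k]$, and suppose that there is a $(3,\frac1{1-\delta})$-smooth binary code of length $L$ for $g$ files. Then there is a binary code of length $N=2^dL$ for $k$ files whose region contains $\frac N2\vek e_i$ for all $i\le d$, and $\frac{(1-\delta)N}3\vek e_i$ for all $i\le g$.
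\end{lemma}

The last ingredient wastes a constant factor. We will apply it only to a small leftover demand.

\begin{lemma}\label{lem:reserve}
Let $u\in[k]$, $s'>0$ and $D=2\lceil\ln(k/u)+2\rceil$. Suppose that a binary code of length $L$ for $\lceil k/u\rceil$ files serves any one of them at rate $L/4$. Then $n(\cD(k,u,s'))\le12u(8s'+DL)$.
\end{lemma}

\section{Minimum Number of Servers for Heavy Skewed Demands}

\subsection{Matching Outer and Inner Bounds}

\begin{theorem}\label{thm:region}
\emph{(i)} Let $s\ge1$, and let $\lam\in[0,s]^k$ have at most $t$ non-zero entries. If a binary code of length $n$ serves every permutation of $\lam$, then
\[
\Phi_s(\lam)\le(1+5t/k)\,n.
\]
\emph{(ii)} For all $C,\eta>0$ there is an $s_0$ with the following property. If $\bar n\ge s\ge s_0$ and $ks/\bar n\le(\log s)^C$, then some binary code $\G$ of length at most $(1+\eta)\bar n$ satisfies
\[
\cS(\G)\supseteq\{\lam\in[0,s]^k:\ \Phi_s(\lam)\le\bar n\}.
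\]
\end{theorem}

\begin{proof}
Part (i) is the converse and part (ii) is the achievability.

\underline{Converse}: If $t>k/2$, the claim follows from $\Phi_s(\lam)\le3|\lam|\le3n$. Let $t\le k/2$, and let $J$ attain the maximum in~\eqref{eq:Phi}. Removing a file of zero demand from $J$ cannot decrease the ratio, so we may assume that $j=\#J\le t$.

Fix an allocation for each permutation of $\lam$, and choose the permutation uniformly at random. The image $A$ of $J$ is a uniformly random $j$-subset of $[k]$. Let $a$ be the total rate on recovery sets of size one, and let $b$ be the total rate on recovery pairs of files in $A$. All other requests use at least three servers if their file is in $A$, and at least two otherwise. Adding up the loads of all servers, as in~\cite{kks,ars}, gives
\begin{equation}\label{eq:count}
2|\lam|+\lam(J)\le n+b+2a.
\end{equation}

A server is a recovery set by itself for at most one file, and that file is requested with probability at most $t/k$. Hence $\E a\le nt/k$. To bound $b$, take the cells of Lemma~\ref{lem:cells}, which do not depend on the permutation. The pairs that meet two cells contribute at most $\sum_{i\in A}c_i$, and the expectation of this sum is at most $2nj/k$. Applying Lemma~\ref{lem:pairs} to each cell, we obtain
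\[
\E b\le\frac{2nj}k+\frac n2\Big(1-\pi(j)+\frac{2j}k\Big)\le\frac{1-\pi(j)}2\,n+\frac{3nt}k.
\]
Taking expectations in~\eqref{eq:count} gives $2|\lam|+\lam(J)\le\frac{3-\pi(j)}2n+\frac{5nt}k$. Since $\frac{3-\pi(j)}2\ge1$, part (i) follows.

\underline{Achievability}: If $\bar n\ge ks$, store $\lceil s\rceil$ copies of each file. Assume from now on that $\bar n<ks$. Fix $\delta=\min\{\frac14,\frac{\eta}{1081}\}$. Asymptotic notation below refers to $s\to\infty$ with $C$ and $\delta$ fixed, and is uniform in $k$ and $\bar n$.

\emph{Step 1: The code.} Put
\[
u=\Big\lceil\frac{\delta\bar n}s\Big\rceil,\qquad
g=\min\Big\{k,\Big\lceil\frac ku\ln\frac1\delta\Big\rceil\Big\},\qquad
d=\min\big\{k,\lfloor(1-\delta)\log s\rfloor\big\}.
\]
Then $u\in[k]$, $k/u\le(\log s)^C/\delta$, and $\lceil k/u\rceil\le g\le(\log s)^{C+1}$ for large $s$. Apply Corollary~\ref{cor:triple} with $\lceil(\log s)^{C+1}\rceil$ files and delete the surplus rows. This gives a $(3,\frac1{1-\delta})$-smooth code for $g$ files of length $L\le s^{o(1)}$. Lemma~\ref{lem:block} turns it into a code of length $N=2^dL\le s^{1-\delta+o(1)}$, which we call a block.

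Take $m=\lceil\bar n/N\rceil$ copies of the block, and permute the files in each copy independently and uniformly at random. For large $s$ we have $N\le\delta\bar n$, and
\begin{equation}\label{eq:many}
\frac mk\ge\frac{s}{N(\log s)^C}\ge s^{\delta-o(1)}.
\end{equation}
Let $F_b$ and $\Gamma_b$ be the images of $[d]$ and $[g]$ in copy $b$. Let $\mathcal K_b$ be the convex hull of $\vek 0$, the vectors $\frac N2\vek e_i$ with $i\in F_b$, and the vectors $\frac{(1-\delta)N}3\vek e_i$ with $i\in\Gamma_b$. Together the copies serve every vector in $\mathcal K=\mathcal K_1+\dots+\mathcal K_m$. For $\vek w\in[0,1]^k$,
\begin{equation}\label{eq:support}
\max_{\vek x\in\mathcal K}\langle\vek w,\vek x\rangle=N\sum_{b=1}^mY_b(\vek w),\qquad
Y_b(\vek w)=\max\Big\{\frac12\max_{i\in F_b}w_i,\ \frac{1-\delta}3\max_{i\in\Gamma_b}w_i\Big\}.
\end{equation}

\emph{Step 2: The average block.} We claim that, for all $\vek w\in[0,1]^k$ and all $\lam\in[0,s]^k$ with $\Phi_s(\lam)\le\bar n$,
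\begin{equation}\label{eq:mean}
\bar n\,\E Y_1(\vek w)\ge\langle\vek w,\lam\rangle-3\delta\bar n.
\end{equation}
Let $\theta$ be the $u$th largest entry of $\vek w$, and put $w'_i=\min\{w_i,\theta\}$. At most $u-1$ entries change, so
\begin{equation}\label{eq:trunc}
\langle\vek w,\lam\rangle\le\langle\vek w',\lam\rangle+(u-1)s\le\langle\vek w',\lam\rangle+\delta\bar n.
\end{equation}
Let $Z=\max\{\frac12\max_{i\in F_1}w'_i,\ \frac\theta3\}$, so that $0\le Z\le\frac12$. The probability that $\Gamma_1$ contains no $i$ with $w_i\ge\theta$ is zero if $g=k$, and is at most $(1-u/k)^g\le\delta$ otherwise. Outside this event, $Y_1(\vek w)\ge(1-\delta)Z$. Therefore
\begin{equation}\label{eq:YZ}
\E Y_1(\vek w)\ge\E Z-\delta.
\end{equation}
With $J_y=\{i:w'_i>y\}$, we have
\[
\E Z=\frac\theta3+\frac12\int_{2\theta/3}^{\theta}\Pr[F_1\cap J_y\ne\emptyset]\,dy
=\int_{2\theta/3}^{\theta}\frac{3-\Pr[F_1\cap J_y=\emptyset]}2\,dy.
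\]
The set $F_1$ misses a given $j$-set with probability at most $(1-d/k)^j$, and this is at most $\pi(j)+4\delta$. The last inequality is clear if $d=k$. Otherwise $d\ge(1-2\delta)\log s$ for large $s$, and it follows from~\eqref{eq:lip}. Now~\eqref{eq:facets} gives
\[
\bar n\,\E Z+\delta\bar n\ \ge\int_{2\theta/3}^{\theta}\big(2|\lam|+\lam(J_y)\big)\,dy
=\sum_{i=1}^k\lambda_i\Big(\frac{2\theta}3+\Big(w'_i-\frac{2\theta}3\Big)_+\Big)\ge\langle\vek w',\lam\rangle.
\]
Together with~\eqref{eq:trunc} and~\eqref{eq:YZ}, this proves~\eqref{eq:mean}.

\emph{Step 3: One choice of blocks for all demands.} The variables $Y_b(\vek w)$ are independent and lie in $[0,\frac12]$. By Hoeffding's inequality, their average is below $\E Y_1(\vek w)-\delta$ with probability at most $e^{-8\delta^2m}$. There are at most $(1+1/\delta)^k$ vectors in $[0,1]^k$ whose entries are multiples of $\delta$. By~\eqref{eq:many}, for large $s$ we can fix the permutations so that this event occurs for none of these vectors.

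Rounding the entries of an arbitrary $\vek w$ down to multiples of $\delta$ decreases each $Y_b(\vek w)$ by an amount in $[0,\delta]$. So the average of the $Y_b(\vek w)$ is at least $\E Y_1(\vek w)-2\delta$ for every $\vek w\in[0,1]^k$. Since $Nm\ge\bar n$, equations~\eqref{eq:support} and~\eqref{eq:mean} and the minimax theorem give
\begin{equation}\label{eq:left}
\min_{\vek x\in\mathcal K}\sum_{i=1}^k(\lambda_i-x_i)_+
=\max_{\vek w\in[0,1]^k}\ \min_{\vek x\in\mathcal K}\ \langle\vek w,\lam-\vek x\rangle\le5\delta\bar n
\end{equation}
for every $\lam\in[0,s]^k$ with $\Phi_s(\lam)\le\bar n$.

\emph{Step 4: The leftover demand.} By~\eqref{eq:left}, the blocks serve all of $\lam$ except a vector $\lam'\in[0,s]^k$ with $|\lam'|\le5\delta\bar n$. Put $s'=\min\{s,\delta\bar n\}$. Then $\delta\bar n\le us'\le2\delta\bar n$, and $\lam'/5\in\cD(k,u,s')$. The smooth code of Step~1 has at least $\lceil k/u\rceil$ files and serves each at rate $(1-\delta)L/3\ge L/4$, so Lemma~\ref{lem:reserve} applies. For large $s$ we have $DL\le s^{o(1)}\le\delta s\le s'$. Hence $\cD(k,u,s')$ is covered by a code of length at most $108us'\le216\delta\bar n$.

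Five copies of this code serve every possible $\lam'$. Adding them to the blocks gives total length at most $\bar n+N+1080\delta\bar n\le(1+\eta)\bar n$.
\end{proof}

\subsection{Symmetric Demand Sets}

\begin{theorem}\label{thm:main}
For all $C,\eta>0$ there is an $\varepsilon>0$ such that, for every $k$, every symmetric, $\varepsilon$-skewed and $C$-heavy demand set $\cD\subseteq\R^k_{\ge0}$ with peak $s$ satisfies
\[
(1-\eta)\max_{\lam\in\cD}\Phi_s(\lam)\ \le\ n(\cD)\ \le\ (1+\eta)\max_{\lam\in\cD}\Phi_s(\lam).
\]
\end{theorem}

\begin{proof}
Let $T$ be the total of $\cD$.

\underline{Converse}: Take $\lam\in\cD$. Obtain $\lam'$ from $\lam$ by setting to zero the entries outside the set $S$ of Definition~\ref{def:demand}. A code that covers $\cD$ serves every permutation of $\lam'$, and has length at least $T$. By~\eqref{eq:Phi} and Theorem~\ref{thm:region}(i),
\[
\Phi_s(\lam)\le\Phi_s(\lam')+3\varepsilon T\le(1+8\varepsilon)\,n(\cD).
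\]
It suffices to take $\varepsilon\le\eta/8$.

\underline{Achievability}: Applying skewness to a vector of total $T$ gives $(1-\varepsilon)T\le\varepsilon ks$. Hence $(\log s)^C\ge(1-\varepsilon)/\varepsilon$, and so $s\ge s_0(C,\eta)$ if $\varepsilon$ is small enough. Put $\bar n=\max_{\lam\in\cD}\Phi_s(\lam)$. Then $\bar n\ge2T\ge s$ and $ks/\bar n\le(\log s)^C$, so Theorem~\ref{thm:region}(ii) applies.
\end{proof}

For the sets $\cD(k,t,s)$, no skewness assumption is needed, because Proposition~\ref{prop:hyper} supplies the converse when $t$ is proportional to $k$.

\begin{corollary}\label{cor:hot}
Fix $C>0$. As $k\to\infty$ and $s\to\infty$, uniformly over all $t\in[k]$ with $k/t\le(\log s)^C$,
\[
n(\cD(k,t,s))=(1+o(1))\,s\cdot\min\Big\{k,\ \frac{6t}{3-(1-\frac1k\log s)_+^{\,t}}\Big\}.
\]
\end{corollary}

\begin{example}
Let $t\to\infty$, $t/k\to0$ and $\log s=\rho k/t$ for a constant $\rho>0$. The least number of servers per unit of demand tends to $6/(3-e^{-\rho})$. Thus the efficiency of the simplex code is approached as soon as $\log s$ is a large multiple of $k/t$, however large $k$ is. It is not approached earlier.
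\end{example}

\begin{example}
The maximum in~\eqref{eq:Phi} need not be attained by the whole support. Let $s=2^{\rho k}$ with $0<\rho<1$ fixed. Suppose that any one file may be requested at rate $s$, while any $t$ other files share a further rate $s$ equally, where $t\to\infty$ and $t=o(k)$. Theorem~\ref{thm:main} gives $(1+o(1))\,s\cdot\max\{4,\frac{10}{2+\rho}\}$ servers. The second term comes from the set $J$ that contains only the most popular file.
\end{example}

\section{Service Rate of the Best Code of a Given Length}

For a finite field $\F$ and $0<\sigma\le\frac12$, let $N_\F(k,\sigma)$ be the least $n\ge1$ for which some $k\times n$ matrix over $\F$ serves any one file at rate $\sigma n$. By convexity, such a code serves every $\lam$ with $|\lam|\le\sigma n$.

\subsection{The Threshold at One Third}

\begin{theorem}\label{thm:third}
Let $\G$ be a $k\times n$ matrix over any field, and let $\lambda_i^\star$ be the largest rate at which it serves file $i$. Then
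\begin{equation}\label{eq:anyfield}
\frac1k\sum_{i=1}^k\frac{\lambda_i^\star}n\le\frac13+\frac{4+\log n}{6k}.
\end{equation}
If $\F$ has characteristic two and $0<\sigma\le\frac12$ is fixed, then $\log N_\F(k,\sigma)=(6\sigma-2)_+\,k+o(k)$.
\end{theorem}

\begin{proof}
\underline{Converse}: The claimed bound on $\sum_i\lambda_i^\star$ increases with $n$, so we may delete zero columns. Scale each column so that its first non-zero entry is one. Let $n_i$ be the number of columns in which this leading entry is in position $i$, so that $\sum_in_i=n$. Let $X$ be the column of a uniformly random server.

Serve file $i$ at rate $\lambda_i^\star$. The recovery sets that contain a column with leading position $i$ carry total rate at most $n_i$. They include all recovery sets of size one. Let $b_i$ be the rate on the remaining recovery pairs. The two columns of such a pair are distinct, are proportional outside coordinate $i$, and have their leading entries outside coordinate $i$. Hence they differ in coordinate $i$ only.

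Group the servers by the value of $X_{-i}$. Consider a group of $M$ servers in which the most common value of $X_i$ has relative frequency $p$. Each pair in the group uses two servers, at least one of which does not have this value. So these pairs carry rate at most $M\min\{\frac12,1-p\}$. The entropy of $X_i$ within the group is at least $1$ if $p\le\frac12$, and at least $2(1-p)$ otherwise. Summing over the groups gives $b_i\le\frac n2H(X_i\mid X_{-i})$.

Every other recovery set has at least three servers. Hence
\[
3\lambda_i^\star\le n+2n_i+\frac n2H(X_i\mid X_{-i}).
\]
Summing over $i$, and using~\eqref{eq:han} and $H(X)\le\log n$, proves~\eqref{eq:anyfield}. In particular, $\log N_\F(k,\sigma)\ge(6\sigma-2)k-4$.

\underline{Achievability}: A binary code keeps its recovery sets over an extension field, so we may take $\F=\F_2$. For $\sigma=\frac12$, use all $2^k$ vectors as columns. For $\sigma<\frac12$, fix $\rho$ with $(6\sigma-2)_+<\rho<1$, and apply Corollary~\ref{cor:hot} with $t=1$, $s=2^{\rho k}$ and $C=2$. The resulting code has length $n=(1+o(1))\frac{6s}{2+\rho}$. Thus $s/n\to\frac{2+\rho}6>\sigma$ and $\log n=\rho k+O(1)$. Since $\rho$ can be taken arbitrarily close to $(6\sigma-2)_+$, the claim follows.
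\end{proof}

\subsection{Below the Threshold}

Let $L_r(k)$ be the least length of an $(r,2)$-smooth binary code for $k$ files.

\begin{theorem}\label{thm:ldc}
For a fixed integer $r\ge2$ and fixed $\sigma\in(\frac1{r+1},\frac1r)$, we have $\log N_{\F_2}(k,\sigma)=\Theta(\log L_r(k))$ as $k\to\infty$.
\end{theorem}

\begin{proof}
\underline{Converse}: Suppose that a code of length $n$ serves any one file at rate $\sigma n$. For a given file, let $a$ be the rate on recovery sets of size at most $r$. Then $a+(r+1)(\sigma n-a)\le n$, so $a\ge n/K$ with $K=r/((r+1)\sigma-1)\ge1$. Append $n$ zero columns. Choose a recovery set of size at most $r$ with probability proportional to its rate, and pad it to an $r$-tuple with uniformly random new columns. This shows that the extended code is $(r,2K)$-smooth. Lemma~\ref{lem:smooth} with $\delta=\frac12$ gives $L_r(k)\le(4n)^{O(1)}$.

\underline{Achievability}: Lemma~\ref{lem:smooth} with $\delta=1-r\sigma$ gives a code of length $n\le(2L_r(k))^{O(1)}$ that serves any one file at rate $(1-\delta)n/r=\sigma n$.
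\end{proof}

Theorem~\ref{thm:ldc} explains the role of the heaviness assumption. If the formula of Corollary~\ref{cor:hot} held for $t=1$ and some $s$ polynomial in $k$, there would be binary linear smooth codes with three queries and polynomial length. To our knowledge, the existence of such codes is open.

\appendix[Proofs of Lemmas and Corollaries]

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Start with one part containing all servers. As long as there are a part and a coordinate in which each of the values $0$ and $1$ occurs on at least $s$ servers of that part, split the part according to that coordinate. Every part created has at least $s$ servers, so there are at most $n/s$ splits.

In each final part, choose for every coordinate one value, called rare, that occurs on fewer than $s$ servers of the part. Label each server with the first coordinate in which its column takes the rare value, or with $0$ if there is none. A cell consists of the servers of one final part that share a label. A cell with a non-zero label has fewer than $s$ servers. In a cell with label $0$, all columns are equal. So every cell has at most $s$ distinct columns.

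Let $c_i$ be $s$ times the number of splits on coordinate $i$, plus the number of servers with label $i$. Then $\sum_ic_i\le2n$.

The two columns of a recovery pair of file $i$ differ in coordinate $i$ only. They can lie in different final parts only if there was a split on coordinate $i$, and all such pairs together carry rate at most $\lambda_i\le s$. Suppose instead that they lie in the same final part. One of them takes the rare value in coordinate $i$, so its label is in $[i]$. If that label is smaller than $i$, the other server has the same label. Hence a pair that meets two cells of the same part contains a server with label $i$. Each such server carries rate at most one, and the bound $c_i$ follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
For $I\subseteq[k]$, a function $\nu:\F_2^I\to\R$ and $i\in I$, define $\partial_i\nu:\F_2^{I\setminus\{i\}}\to\R$ by
\[
(\partial_i\nu)(\vek y)=\nu(\vek y,0)-\nu(\vek y,1),
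\]
where the last argument is coordinate $i$. This operation does not increase the number of non-zero values. Let $\partial_A$ be the composition of the $\partial_i$ with $i\in A$, and let $\|\cdot\|$ be the $\ell_1$-norm.

Let $\chi(\vek x)$ be the number of servers with column $\vek x$. The values of $\partial_A\chi$ are indexed by the cosets of $\mathcal V_A$. If a coset contains $n_0$ servers in $\mathcal H_A$ and $n_1$ outside, the corresponding value is $n_0-n_1$. The recovery pairs of files in $A$ that lie in this coset carry rate at most $\min\{n_0,n_1\}=\frac12(n_0+n_1-|n_0-n_1|)$. Summing over the cosets gives
\begin{equation}\label{eq:beta}
\beta(A)\le\tfrac12\big(n-\|\partial_A\chi\|\big).
\end{equation}

Now let $\nu:\F_2^I\to\R$ be non-zero with at most $s$ non-zero values, and let $X$ have distribution $|\nu|/\|\nu\|$. Put $P=\Pr[X_i=1\mid X_{-i}]$. A bit that equals one with probability $p$ has entropy at least $1-|1-2p|$. Therefore
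\[
\|\partial_i\nu\|\ge\sum_{\vek y}\big||\nu(\vek y,0)|-|\nu(\vek y,1)|\big|
=\|\nu\|\,\E|1-2P|\ge\|\nu\|\big(1-H(X_i\mid X_{-i})\big).
\]
By~\eqref{eq:han} and $H(X)\le\log s$, a uniformly random $i\in I$ satisfies
\[
\E\|\partial_i\nu\|\ge\Big(1-\frac{\log s}{\#I}\Big)_+\|\nu\|.
\]
This also holds for $\nu=0$. Draw the elements of $A$ one at a time, and apply this inequality at each step. Since $\#I\ge k-j$ throughout,
\[
\E\|\partial_A\chi\|\ge n\Big(1-\frac{\log s}{k-j}\Big)_+^{\,j}\ge n\Big(\pi(j)-\frac{2j}k\Big),
\]
where the last step is~\eqref{eq:lip} with $x=\frac{\log s}{k-j}$ and $\eta=j/k$. Substituting into~\eqref{eq:beta} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Append $L$ zero columns to the code. The new code has one server for each $(l_1,\dots,l_m)\in[2L]^m$, with column $\vek g_{l_1}+\dots+\vek g_{l_m}$.

Fix a file $i$. After randomly permuting the given tuple, we may assume that its $r$ entries have a common distribution $\nu$ on $[L]$, with $\nu(l)\le K/L$. Let $\mu$ be the uniform distribution on $[2L]$, and let $\zeta$ be the uniform distribution on the appended columns. Put $p=\frac1{4K}$. Then $p\nu\le\mu/2$ pointwise. So $\mu'=(\mu-p\nu)/(1-p)$ is a probability distribution, and $\mu'\ge\zeta/2$.

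There is a random $r$-tuple whose columns always sum to $\vek 0$ and whose entries all have distribution $\mu'$. If $r$ is even, repeat one sample from $\mu'$. If $r$ is odd, put a sample from $\zeta$ in a uniformly random position, and put one common sample from the distribution $(r\mu'-\zeta)/(r-1)$ in the other $r-1$ positions.

Draw a bit $B$ that equals one with probability $p$. Use the given tuple if $B=1$, and the zero-sum tuple if $B=0$. The columns of the resulting tuple sum to $B\vek e_i$, and each entry is uniform on $[2L]$. Given the value of any one entry, $B=1$ has probability at most $\frac12$.

Take $m$ independent copies of this experiment, with bits $B_1,\dots,B_m$. Let $X_a\in[2L]^m$ list the $a$th entries of the $m$ tuples. Each $X_a$ is a uniformly random server of the new code. On the event $E$ that $B_1+\dots+B_m$ is odd, the columns of $X_1,\dots,X_r$ sum to $\vek e_i$. We have
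\[
\Pr[E]=\frac{1-(1-2p)^m}2\ge\frac{1-\delta}2.
\]
Given $X_a$, the bits are independent and equal one with probabilities $p_1,\dots,p_m\le\frac12$. Hence $\Pr[E\mid X_a]=\frac12\big(1-\prod_h(1-2p_h)\big)\le\frac12$. By Bayes' rule, $\Pr[X_a=x\mid E]\le\frac1{1-\delta}(2L)^{-m}$ for every server $x$. So $(X_1,\dots,X_r)$, conditioned on $E$, is the required tuple.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:triple}]
Let $\vek g_1,\dots,\vek g_{L_0}$ be the columns given by Proposition~\ref{prop:efr}, and let $\operatorname{Tr}:\F_{512}\to\F_2$ be the trace, applied coordinatewise. Consider the binary code with the $512L_0$ columns $\operatorname{Tr}(\alpha\vek g_l)$, where $\alpha\in\F_{512}$ and $l\in[L_0]$. Fix $\omega$ with $\operatorname{Tr}(\omega)=1$. If $\vek e_i=\sum_{a=1}^3\alpha_a\vek g_{l_a}$, then $\vek e_i=\sum_{a=1}^3\operatorname{Tr}(\omega\alpha_a\vek g_{l_a})$. Since $l_a$ is uniform, the index $(\omega\alpha_a,l_a)$ takes each value with probability at most $1/L_0$. Thus the binary code is $(3,512)$-smooth. Lemma~\ref{lem:smooth} gives the required code, with $\log L=O_\delta(\log L_0)\le k^{o(1)}$.
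\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Regard the columns $\vek g_1,\dots,\vek g_L$ of the smooth code as vectors in $\F_2^k$ supported on $[g]$. Give server $(l,\vek v)\in[L]\times\mathcal V_{[d]}$ the column $\vek g_l+\vek v$. For $i\le d$, the servers split into $N/2$ sets $\{(l,\vek v),(l,\vek v+\vek e_i)\}$, each of which contains a recovery set for file $i$.

For $i\le g$, let $(X_1,X_2,X_3)$ be the tuple of the smooth code. Choose $\vek v_1,\vek v_2\in\mathcal V_{[d]}$ uniformly, independently of each other and of the tuple, and put $\vek v_3=\vek v_1+\vek v_2$. The columns of the three servers $(X_a,\vek v_a)$ sum to $\vek e_i$. Each of the three equals a given server with probability at most $\frac1{(1-\delta)N}$. So file $i$ can be served at rate $(1-\delta)N/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reserve}]
We use the standard random construction of an expander. Choose $D$ independent uniformly random maps $[k]\to[11u]$, and call their fibers buckets. Buckets of different maps are counted as different.

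Fix a set $B$ of $b$ files, where $1\le b\le u$, and reveal its $Db$ values one at a time. Each repeats an earlier value of the same map with conditional probability at most $\frac b{11u}$. If $B$ meets fewer than $Db/2$ buckets, there are at least $Db/2$ repeats. This has probability at most
\[
2^{Db}\Big(\frac b{11u}\Big)^{Db/2}\le\Big(\frac b{eu}\Big)^{Db/2}\le\Big(\frac bu\,e^{-D/2}\Big)^b\le\Big(\frac b{e^2k}\Big)^b.
\]
There are at most $(ek/b)^b$ such sets, and $\sum_{b\ge1}e^{-b}<1$. So we may fix the maps so that every set of $b\le u$ files meets at least $Db/2$ buckets.

Split each bucket into as few groups of size at most $\lceil k/u\rceil$ as possible. Each map yields at most $11u+u=12u$ groups, and every set of $b\le u$ files meets at least $Db/2$ groups. For each group, store $\lceil 8s'/(DL)\rceil$ copies of the given code on the files of the group. These servers can serve any one file of the group at rate $2s'/D$. The total length is at most $12uD(8s'/D+L)=12u(8s'+DL)$.

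Let $A$ be a set of at most $u$ files. By Hall's theorem, each file in $A$ can be assigned $D/2$ groups that contain it, with no group assigned twice. So all files in $A$ can be served at rate $s'$ simultaneously. These demands are the vertices of $\cD(k,u,s')$, and the lemma follows by convexity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hot}]
Let $\lam^0$ have $t$ entries equal to $s$ and all others zero. The function $\Phi_s$ is convex, monotone and symmetric, so its maximum on $\cD(k,t,s)$ is $\Phi_s(\lam^0)$. The sequence $\pi(j)$ is convex, so $3-\pi(j)\ge2+\frac jt(1-\pi(t))$ for $0\le j\le t$, with equality at $j=0$ and $j=t$. The ratio
\[
\frac{(4t+2j)s}{2+\frac jt(1-\pi(t))}
\]
is monotone in $j$. It equals $2ts$ at $j=0$, and $\frac{6ts}{3-\pi(t)}\ge2ts$ at $j=t$. Hence $\Phi_s(\lam^0)=\frac{6ts}{3-\pi(t)}$.

For the upper bound, use the shorter of two codes: the one in Theorem~\ref{thm:region}(ii) with $\bar n=\Phi_s(\lam^0)$, and the one that stores $\lceil s\rceil$ copies of each file.

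For the lower bound, it suffices to consider sequences of parameters along which $t/k$ converges. If the limit is zero, apply Theorem~\ref{thm:region}(i) to $\lam^0$. If the limit is positive, then $\pi(t)\le e^{-(t/k)\log s}\to0$, so we must show that $n\ge(1-o(1))\,s\min\{k,2t\}$. We average Proposition~\ref{prop:hyper} over a uniformly random $A\subseteq[k]$, as in~\cite{kkss}. Each column lies outside $\mathcal H_A$ with probability at most $\frac12$, so
\[
\frac n2\ge s\,\E\min\{\#A,t\}\ge s\Big(\min\Big\{\frac k2,t\Big\}-\frac{\sqrt k}2\Big).
\]
Since $k\to\infty$ and $t$ is proportional to $k$, this is the required bound.
\end{proof}

\end{document}
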